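# How Many Parameters Does a Soft Permutation Need? A Tight Trade-off with Conditioning for Benign Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft permutations such as LapSum use $n$ parameters where Sinkhorn layers use $n^2$. We determine what this saving costs in the optimization landscape. Consider any $C^3$ loss with $d$ parameters that is affine in a reward matrix $y\in[0,1]^{n\times n}$. Call it benign if, for every $y$, every approximate second-order stationary point decodes to an assignment within $\varepsilon n$ of the optimum. Let $\kappa\ge n^2$ bound the parameter range, the first three derivatives and the inverse stationarity tolerance. For fixed $\varepsilon\in(0,1)$, large $n$ and $11n\le d\le n^2$, we prove that the best benign loss has

$$\log\kappa=\Theta\Big(\log n+\frac{n^2}{d}\log\frac{n^2}{d}\Big).$$

With polynomial $\kappa$, the right number of parameters is therefore $\Theta(n^2\log\log n/\log n)$. At the other end, we construct a regularized soft permutation with $4n+1$ parameters and a benign landscape. It has $\log\kappa=O(n\log n)$, which is optimal. We also obtain the corresponding law for top-$k$ selection with $k\le\sqrt n$, and a lower bound for pairwise ranking.

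## 1. Introduction

To learn a permutation by gradient descent, one replaces it with a differentiable object, usually a doubly stochastic matrix. Sinkhorn layers generate this matrix from $n^2$ free parameters (Mena et al., 2018). Much effort has gone into using fewer. LapSum (Struski et al., 2025) builds a doubly stochastic matrix in closed form from $n$ scores, and can approach every permutation.

Representing a permutation does not ensure that optimization finds it. The standard guarantee for a nonconvex loss is a *benign landscape*: every point with a small gradient and no significant negative curvature is nearly optimal. Can a model with about $n$ parameters offer this guarantee, even for linear assignment?

Counting does not settle the question. A permutation takes only $O(n\log n)$ bits to describe. The Hessian of a loss with $O(n)$ parameters has room to see all $n^2$ rewards. For the leading eigenvector of a symmetric matrix, $n$ parameters do give a benign landscape (Baldi & Hornik, 1989).

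We show that for permutations the answer is governed by the product of the number of parameters and the logarithm of the conditioning. For smooth losses affine in the rewards, at fixed accuracy and for large $n$, we

- determine the trade-off up to constant factors for $11n\le d\le n^2$ (Theorem 3.3);
- show that every model below this threshold has a bad approximate stationary point with positive definite Hessian, for rewards that are entrywise close to a single matching. Under a rank condition, this point is a strict local minimum (Theorem 4.1);
- construct one reparametrization and one regularizer that compress a large class of problems from $q^2$ to $4q+1$ variables (Theorem 5.1), and use them to obtain a benign soft permutation (Corollary 5.2).

These results concern whole landscapes and worst-case rewards. They do not say that a particular initialization reaches a bad point. The constructions establish tightness and are not proposed as practical layers.

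## 2. Related Work

**Compact soft permutations** include score-based relaxations (Grover et al., 2019; Struski et al., 2025) and low-rank representations (Dröge et al., 2023). The latter have been applied directly to linear assignment. Nerem et al. (2024) instead optimize over the full Birkhoff polytope.

**Benign landscapes** matter because perturbed gradient descent finds approximate second-order stationary points (Ge et al., 2015; Jin et al., 2017). The rank needed by the Burer–Monteiro factorization is well understood (Boumal et al., 2016; Waldspurger & Waters, 2020). Levin et al. (2025) characterize when a given parametrization preserves optimality conditions. Our lower bound ranges over all parametrizations and regularizers. We know of no earlier tight bound of this kind for assignment.

The closest lower bounds come from **calibrated surrogates**. Ramaswamy and Agarwal (2016) show that *convex* surrogates for pairwise ranking need dimension of order $n^2$. Calauzènes and Usunier (2020) show that consistent surrogates based on *sorting $n$ scores* have bad local minima whenever regression is inconsistent. Corollary 4.3 needs neither convexity nor a sorting decoder, and assumes regularity instead.

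**Parameters can be traded for precision** in memorization (Vardi et al., 2022). There, the labels must be stored by definition. Here the output is short, and the need for storage comes from the landscape. Our construction borrows digit packing from that literature (Bartlett et al., 1998). It also uses the idea of embedding local search in a smooth function (Fearnley et al., 2021). The lower bound combines a parameter net, as in Bubeck and Sellke (2021), the symmetrization of Stein (1956), and the trace-exponential method of Ahlswede and Winter (2002).

## 3. General theory of benign surrogates

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|$ for the operator norm. Derivatives are measured in operator norm. An index $e$ is identified with its coordinate vector.

### 3.1. Tasks and surrogates

Given rewards $y\in[0,1]^N$, the task is to maximize $\langle y,p\rangle$ over a polytope $\mathcal P$ whose points have coordinate sum $m$.

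- **Assignment:** $N=n^2$, $m=n$, and $\mathcal P=\mathrm B_n$, the set of doubly stochastic matrices.
- **Top-$k$:** $N=n$, $m=k$, and $\mathcal P=\{p\in[0,1]^n:\sum_i p_i=k\}$, for an integer $1\le k\le\sqrt n$.

**Definition 3.1.** A *surrogate* with $d$ parameters is a family of $C^3$ losses

$$L_y(\theta)=R(\theta)+\langle y,\Psi(\theta)\rangle,\qquad\theta\in\mathbb R^d,$$

together with an arbitrary *decoder* $\Phi:\mathbb R^d\to\mathcal P$. Let $\kappa\ge N$.

- The surrogate is *$\kappa$-regular* if there is a radius $r\le\kappa$ such that, for every $y\in[0,1]^N$, we have $L_y\ge L_y(0)+1$ on $|\theta|=r$, and the derivatives of $L_y$ of orders one to three are at most $\kappa$ on $|\theta|\le r$.
- A point is *$\kappa$-stationary* for a function $L$ if $|\nabla L|\le1/\kappa$ and $\nabla^2L\succeq-I/\kappa$ there.
- The surrogate is *$(\kappa,\varepsilon)$-benign* if it is $\kappa$-regular and every $\kappa$-stationary point of every $L_y$ satisfies
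$$\langle y,\Phi(\theta)\rangle\ge\max_{p\in\mathcal P}\langle y,p\rangle-\varepsilon m.$$

This form includes $-\langle y,\Phi(\theta)\rangle$ with any regularizer. It also includes cross-entropy and, up to a term independent of $\theta$, squared error.

**Example 3.2.** The entries of the LapSum permutation are differences of Laplace distribution functions of scale $\alpha$, evaluated at thresholds minus scores. The thresholds are $1$-Lipschitz in the maximum norm of the scores, so each entry is $(2/\alpha)$-Lipschitz.

This map is not $C^3$. Average it over Gaussian parameter noise of scale $\delta\le1$, and add weight decay $\lambda\le1$ to the linear loss. The result is $\kappa$-regular with $\kappa=\mathrm{poly}(n,1/\alpha,1/\delta,1/\lambda)$. The same reasoning applies to any Lipschitz soft permutation.

### 3.2. The trade-off

Let $\kappa_*(d)$ be the infimum of those $\kappa\ge N$ for which a $(\kappa,\varepsilon)$-benign surrogate with at most $d$ parameters exists.

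**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for both tasks and all $N\ge C$:*

- *if $d\le c\sqrt N$, then $\kappa_*(d)=\infty$;*
- *if $11\sqrt N\le d\le N$, then*
$$c\le\frac{\log\kappa_*(d)}{\log N+\frac Nd\log\frac Nd}\le C.$$

In particular, for each sufficiently large fixed $a$, the least number of parameters compatible with $\kappa\le N^a$ is $\Theta(N\log\log N/\log N)$.

Section 4 proves the lower bounds, and Section 5 proves the upper bound.

## 4. Why small surrogates have traps

### 4.1. An invisible solution

We say that the *rank condition* holds if $|D\Psi(\theta)\xi|\ge|\xi|/\kappa$ for all $\xi$ and all $|\theta|\le r$. Call $\theta$ a *trap for $y$* if

$$|\nabla L_y(\theta)|\le1/\kappa,\qquad\nabla^2L_y(\theta)\succ0.$$

When the rank condition holds, we also require $\nabla L_y(\theta)=0$. A trap is then a strict local minimum.

**Theorem 4.1.** *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ with the following property. Let $N\ge1/c$, and take a $\kappa$-regular surrogate with*

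$$d\le c\sqrt N\qquad\text{or}\qquad d\log\kappa\le cN\log(N/d).\tag{1}$$

*Then there are $y\in[0,1]^N$, a trap $\theta$ for $y$, and $M\in\{0,1\}^N$ such that*

$$|y-M|_\infty\le\varepsilon,\qquad\langle M,\Phi(\theta)\rangle\le\varepsilon m.$$

*For assignment, $M$ is a matching with at least $(1-\varepsilon)n$ edges. For top-$k$, it is a $k$-element set.*

The decoded reward is at most $2\varepsilon m$, while the optimum is at least $(1-\varepsilon)^2m$. The gap is at least $(1-4\varepsilon)m$. Applying Theorem 4.1 with a sufficiently small accuracy parameter, and recalling that $\kappa\ge N$, gives both lower bounds in Theorem 3.3.

To prove Theorem 4.1, we first find a trap that is insensitive to most individual rewards.

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1, there are a point $\theta$, a vector $y_0\in[\varepsilon/4,\varepsilon/2]^N$, and a linear map $T$ from $\mathbb R^N$ to symmetric matrices of size at most $2N$, such that*

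$$\sum_eT(e)^2\preceq4N^{1/4}I,\qquad\sum_e\|T(e)\|^2\le\frac{\varepsilon^2N}{400}.\tag{2}$$

*Moreover, whenever $\|T(z)\|\le1$, the point $\theta$ is a trap for some $y$ with $|y-y_0-z|_\infty\le3\varepsilon/16$.*

*Proof.* By decreasing $c$, we can make $N$, $\kappa$ and $N/d$ as large as needed.

**Step 1: one point serves many rewards.** Put $\Gamma=\Psi-\Psi(0)$ if the rank condition holds, and $\Gamma(\theta)=\theta$ otherwise. For a unit vector $v$ with positive and negative parts $v^\pm$, we have $\langle v,\Psi\rangle=L_{v^+}-L_{v^-}$. In either case, therefore, the following hold on the ball $|\theta|\le r$:

- the first three derivatives of $\Gamma$ are at most $2\kappa$;
- $|\Gamma|\le2\kappa^2$ and $D\Gamma^{\mathsf T}D\Gamma\succeq\kappa^{-2}I$.

For a point $\theta$ of the ball, define

$$F_y^\theta(\cdot)=L_y(\cdot)-\kappa^{-5}\langle\Gamma(\theta),\Gamma(\cdot)\rangle.$$

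Given $y\in[\varepsilon/4,\varepsilon/2]^N$, let $\theta'$ minimize $L_y-\frac12\kappa^{-5}|\Gamma|^2$ on the ball. The subtracted term is less than $1$, so $\theta'$ is interior. The optimality conditions give

$$\nabla F_y^{\theta'}(\theta')=0,\qquad\nabla^2F_y^{\theta'}(\theta')\succeq\kappa^{-7}I.$$

Both $\theta\mapsto\nabla F_y^\theta(\theta)$ and $\theta\mapsto\nabla^2F_y^\theta(\theta)$ are $2\kappa$-Lipschitz. The ball has a $\kappa^{-12}$-net with at most $\kappa^{14d}$ points. Hence, for some net point $\theta$, the convex set

$$S=\Big\{y\in[\tfrac\varepsilon4,\tfrac\varepsilon2]^N:\ |\nabla F_y^\theta(\theta)|\le2\kappa^{-11},\ \ \nabla^2F_y^\theta(\theta)\succeq\tfrac12\kappa^{-7}I\Big\}$$

has volume at least $\kappa^{-14d}(\varepsilon/4)^N$. Fix this $\theta$, and write $H(y)=\nabla^2F_y^\theta(\theta)$. The map $H$ is affine.

**Step 2: symmetrization.** Let $K_y=\{x:y\pm x\in S\}$. The substitution $(y,x)\mapsto(y+x,y-x)$ gives

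$$\int_S\operatorname{vol}(K_y)\,dy=2^{-N}\operatorname{vol}(S)^2.$$

Thus some $y_0\in S$ has $\operatorname{vol}(K_{y_0})\ge\kappa^{-14d}(\varepsilon/8)^N$. Define the linear map

$$B(x)=H(y_0)^{-1/2}\big(H(y_0+x)-H(y_0)\big)H(y_0)^{-1/2}.$$

On $K_{y_0}$ we have $I\pm B(x)\succeq0$, and so $B(x)^2\preceq I$.

**Step 3: a large insensitive subspace.** Let $\Sigma$ be the covariance of the uniform distribution on $K_{y_0}$. Denote its eigenvalues by $\lambda_i$ and its orthonormal eigenvectors by $u_i$. Averaging the last inequality yields

$$\sum_i\lambda_iB(u_i)^2\preceq I.\tag{3}$$

The Gaussian maximizes entropy for a given covariance, so $(2\pi\mathrm e)^N\det\Sigma\ge\operatorname{vol}(K_{y_0})^2$. Also $\operatorname{tr}\Sigma\le N$. If exactly $j$ eigenvalues are below $(d/N)^{1/4}$, then

$$-28d\log\kappa-O_\varepsilon(N)\le\log\det\Sigma\le N-\tfrac j4\log(N/d).$$

Under the second alternative in (1), it follows that

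$$\frac jN\le112c+\frac{O_\varepsilon(1)}{\log(N/d)}.$$

Let $V$ be the span of the remaining eigenvectors, intersected with $\ker D\Psi(\theta)^{\mathsf T}$. Its codimension is at most $j+d$. Under the first alternative in (1), take instead $V=\ker B\cap\ker D\Psi(\theta)^{\mathsf T}$, which has codimension at most $2d^2$. In both cases $\operatorname{codim}V/N\to0$ as $c\to0$.

Let $P$ be the orthogonal projection onto $V$. The sum of $B(u)^2$ over an orthonormal basis of a subspace is independent of the basis, and increases with the subspace. Thus, by (3) or because $B$ vanishes on $V$,

$$\sum_eB(Pe)^2\preceq(N/d)^{1/4}I.$$

Define the block diagonal matrix

$$T(z)=2B(Pz)\ \oplus\ \tfrac8\varepsilon\operatorname{diag}(z-Pz).$$

The rows of $I-P$ have norm at most $1$, so the first inequality in (2) holds for large $N$. Taking traces gives

$$\sum_e\|T(e)\|^2\le4d(N/d)^{1/4}+64\varepsilon^{-2}\operatorname{codim}V.$$

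For small $c$, this proves the second inequality in (2).

**Step 4: the trap survives.** Suppose that $\|T(z)\|\le1$, and put $x=Pz$. Then $|x-z|_\infty\le\varepsilon/8$ and $\|B(x)\|\le\frac12$. At $\theta$, the function $F^\theta_{y_0+x}$ has gradient of norm at most $2\kappa^{-11}$ and Hessian at least $\frac14\kappa^{-7}I$.

Adding $\langle v',\Gamma\rangle$, for a suitable $v'$ with $|v'|\le2\kappa^{-10}$, cancels the gradient. It changes the Hessian by at most $4\kappa^{-9}$. Therefore

$$L_{y_0+x}+\langle v,\Gamma\rangle,\qquad v=v'-\kappa^{-5}\Gamma(\theta),$$

has zero gradient and positive definite Hessian at $\theta$. Here $|v|\le3\kappa^{-3}\le\min(1/\kappa,\varepsilon/16)$.

If $\Gamma(\theta)=\theta$, take $y=y_0+x$. Under the rank condition, take $y=y_0+x+v$. ∎

We can now hide a whole solution.

*Proof of Theorem 4.1.* Call an index $e$ *good* if $\|T(e)\|\le\frac1{10}$ and $\Phi_e(\theta)\le\varepsilon$. By (2), the number of other indices is at most

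$$\varepsilon^2N/4+m/\varepsilon\le\varepsilon^2N/2.$$

Build $M$ by repeatedly choosing a uniformly random good index compatible with the earlier choices. For assignment, compatible means in an unused row and column, and we make $\lceil(1-\varepsilon)n\rceil$ choices. For top-$k$, it means unused, and we make $k$ choices. There are at most $\sqrt N$ steps, and each has at least $\varepsilon^2N/2$ candidates.

Let $e_t$ be the choice at step $t$, and let $w_t\in\mathbb R^N$ be its conditional mean. The martingale differences $X_t=T(e_t-w_t)$ satisfy

$$\|X_t\|\le\tfrac15,\qquad\mathbb E[X_t^2\mid\text{past}]\preceq8\varepsilon^{-2}N^{-3/4}I.$$

Set $\lambda=\frac98\log N$. For $|x|\le\frac15$, the exponential series gives $\exp(\lambda x)\le1+\lambda x+25N^{9/40}x^2$. Apply the Golden–Thompson inequality, $\operatorname{tr}\exp(A+A')\le\operatorname{tr}(\exp A\,\exp A')$, one step at a time. For large $N$, we obtain

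$$\mathbb E\operatorname{tr}\exp\Big(\pm\lambda\sum_tX_t\Big)\le2N\exp\big(200\varepsilon^{-2}N^{-1/40}\big)\le4N.$$

Hence $\Pr(\|\sum_tX_t\|>1)\le8N^{-1/8}<1$.

Fix an outcome with $\|\sum_tX_t\|\le1$. Apply Proposition 4.2 to $z=(1-\varepsilon)(M-\sum_tw_t)$. The entries of $\sum_tw_t$ are at most $2\varepsilon^{-2}N^{-1/2}\le\varepsilon/16$. Thus $\theta$ is a trap for some $y$ with

$$|y-y_0-(1-\varepsilon)M|_\infty\le\varepsilon/4.$$

This $y$ lies in $[0,1]^N$ and satisfies $|y-M|_\infty\le\varepsilon$. All chosen indices are good, so $\langle M,\Phi(\theta)\rangle\le\varepsilon m$. ∎

### 4.2. Pairwise ranking

For $i<j$, let $p_{ij}$ be the probability that item $j$ is preferred to item $i$. The expectation of any loss on a comparison of a uniformly random pair is affine in $p$. The decoder now returns a possibly random ranking. Its *regret* is its expected total number of disagreements minus the minimum possible.

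**Corollary 4.3.** *There is $c>0$ such that the following holds for large $n$. Let $N=\lfloor n^2/4\rfloor$, and take a $\kappa$-regular surrogate, affine in $p$, that satisfies (1). Then for some $p$ whose strict preferences are acyclic, the loss has a $\kappa$-stationary point with regret at least $1/8$.*

*Proof.* Split the items into a first and a second half. Set $p_{ij}=\frac12$ within each half, and $p_{ij}=\frac14+\frac12y_{ij}$ on the $N$ remaining pairs. This gives a $\kappa$-regular surrogate in $y$.

Proposition 4.2 does not involve the decoder. Apply it with $\varepsilon=\frac14$, and choose $e=(i,j)$ with $\|T(e)\|\le1$. The choices $z=0$ and $z=\frac34e$ give two instances with the same trap.

In the first instance, the whole first half is preferred to the second. In the other, only the pair $e$ is reversed. Both are acyclic, and $|2p_e-1|\ge\frac14$ in both. In one of them, the decoder orders $e$ wrongly with probability at least $\frac12$. ∎

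## 5. Theory behind the compressed surrogate

### 5.1. From $q^2$ variables to $4q+1$

**Theorem 5.1.** *Let $q\ge1$ be an integer and let $b\ge2$. There are smooth maps*

$$X:\mathbb R^{4q+1}\to[-1,1]^{q\times q},\qquad R:\mathbb R^{4q+1}\to\mathbb R,$$

*and a number $\kappa_0\le(qb)^{Cq}$, with $C$ absolute, that have the following property. Let $f$ be any $C^3$ function on the cube whose first three derivatives are at most $b$, and suppose that*

$$\operatorname{sign}(x_e)\,\partial_ef(x)\ge1/b\quad\text{whenever }|x_e|\ge\tfrac12.\tag{4}$$

*Then $L=f\circ X+R$ satisfies:*

- *(a) $L(\theta)\ge L(0)+|\theta|^2-\kappa_0$, and the first three derivatives of $L$ are at most $\kappa_0(1+|\theta|^3)$;*
- *(b) every $\kappa_0$-stationary point $\theta$ has $|\nabla f(X(\theta))|_\infty\le1/b$.*

The idea is to store a point of the cube in the digits of $q$ numbers, and to attach a sphere to it. Each meridian performs a rank-one update of the stored point. The loss is arranged to have no stationary points between the poles. At a pole, its Hessian tests every coordinate of $\nabla f$.

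### 5.2. Construction

In this subsection and the next, $C$ denotes absolute constants. A number is *moderate* if it is at most $(qb)^{Cq}$. For a large absolute constant $C_0$, put

$$h=\frac1{18b^2},\qquad\delta=(qb)^{-C_0},\qquad B=\lceil q/\delta\rceil,\qquad\rho=\frac1{8b^2qB^{2q}}.$$

Exponents in moderate bounds may depend on $C_0$. The other constants do not.

**Folding.** Let $\mathbb T=\mathbb R/\mathbb Z$. Fix a smooth even density $\varphi$, supported in $[-1,1]$, with $\varphi\ge\frac12$ on $[-\frac12,\frac12]$. Let $W:\mathbb T\to[-1,1]$ be the convolution of the triangle wave $4\operatorname{dist}(t,\mathbb Z)-1$ with $\rho^{-1}\varphi(t/\rho)$.

Then $|W'|\le4$ and $WW''\le0$, and $W''$ vanishes where $|W|<\frac12$. Moreover,

$$|W'|<2\quad\Longrightarrow\quad|W''|\ge4/\rho.\tag{5}$$

Apply $W$ entrywise, and put $G=f\circ W$ on $\mathbb T^{q\times q}$. The chain rule and (4) give

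$$|\nabla G|\le4b,\qquad\nabla^2G(Z)\preceq16bI-\tfrac1b\operatorname{diag}\big(|W''(Z_e)|\big).\tag{6}$$

**Digits.** Define the homomorphism $\Lambda:\mathbb T^q\to\mathbb T^{q\times q}$ by $(\Lambda a)_{ij}=B^{j-1}a_i$. Every $Z$ is entrywise within $1/B$ of some $\Lambda a$. To see this, take the $j$-th base-$B$ digit of $a_i$ to be the first digit of $Z_{ij}$.

**The sphere.** Write a point of $S^{2q}$ as

$$\big(2\sqrt{s(1-s)}\,\omega,\ 1-2s\big),\qquad s\in[0,1],\quad\omega=(u,v)\in S^{2q-1}\subset\mathbb R^q\times\mathbb R^q.$$

Smooth charts at the two poles are $\sqrt s\,\omega$ and $\sqrt{1-s}\,\omega$. Put $Q(\omega)=h\,uv^{\mathsf T}$, so that $|Q|\le h/2$.

Choose a maximal $\delta$-separated set $\omega_1,\dots,\omega_J$ in $S^{2q-1}$. Then $J\le(3/\delta)^{2q}$, and the distance $r(\omega)$ to this set is at most $\delta$. For each $\alpha$, choose $E_\alpha\in[0,1)^q$ and a real matrix $Q_\alpha\equiv\Lambda E_\alpha\pmod1$ with $|Q_\alpha-Q(\omega_\alpha)|\le\delta$.

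All cutoffs below are fixed smooth functions with values in $[0,1]$. Let $\zeta$ equal $1$ on $[0,\frac14]$ and vanish on $[\frac12,\infty)$. Put $\zeta_\alpha(\omega)=\zeta(|\omega-\omega_\alpha|/\delta)$ and

$$E(\omega)=\sum_\alpha\zeta_\alpha(\omega)E_\alpha,\qquad D(\omega)=\sum_\alpha\zeta_\alpha(\omega)\big(Q_\alpha-Q(\omega)\big).$$

At most one term in each sum is nonzero. Hence $|D|\le2\delta$, $\|\nabla D\|\le C$ and $\|\nabla E\|\le C\sqrt q/\delta$.

**The map $X$.** Choose cutoffs $\tau$ and $\chi$ as follows:

- $\tau=0$ on $[0,0.1]$ and $\tau=1$ on $[0.2,1]$;
- $\chi=0$ on $[0,0.4]$ and $\chi=1$ on $[0.6,1]$.

On $\mathcal M=\mathbb T^q\times S^{2q}$, define

$$\begin{aligned}
Z_0&=\Lambda\big(a-\tau(s)E(\omega)\big)+sQ(\omega)+\tau(s)D(\omega),\\
Z_1&=\Lambda a-(1-s)Q(\omega),\\
X&=(1-\chi(s))\,W(Z_0)+\chi(s)\,W(Z_1).
\end{aligned}$$

Since $Q$ is quadratic, $X$ is smooth at both poles. The choice of $E$ and $D$ gives

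$$Z_0=Z_1\quad\text{whenever }\tau(s)=1\text{ and }r(\omega)\le\delta/4.\tag{7}$$

For $s<0.4$, we use $a-\tau(s)E(\omega)$ as the torus coordinate. For $s\ge0.4$, we use $a$. Derivatives in $s$ and $\omega$ always hold this coordinate fixed.

With this convention, the $\omega$-gradient of $f\circ X$ has norm at most

$$\gamma(s)=\begin{cases}Cb,&s\notin[0.4,0.6],\\ \gamma_*:=CbqB^q/\delta,&s\in[0.4,0.6].\end{cases}$$

Its second derivatives in $\omega$ have a moderate bound $H$, uniform in $f$.

**The regularizer.** Put $A_*=4(2\gamma_*+3)/\delta$ and $\ell=\log(1+A_*)$, so that $\ell\le Cq\log(qb/\delta)$. Take a cutoff $\sigma$ that equals $1$ on $[0.4,0.6]$ and vanishes outside $[0.2,0.8]$. Let $A(s)=\exp(\ell\sigma(s))-1$. Then

$$|A''|\le C\ell^2(1+A).\tag{8}$$

Choose a moderate $\beta$ such that

$$\frac{(1+A_*)\log J}{\beta}\le\delta,\qquad4\sqrt{\frac{q(H+2)}\beta}\le\frac1{A_*}.$$

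Define

$$U(\omega)=-\frac1\beta\log\sum_\alpha\exp\Big(-\frac\beta2|\omega-\omega_\alpha|^2\Big),\qquad R=8bh^2s(1-s)+A(s)U(\omega).$$

This soft minimum satisfies

$$-\beta^{-1}\log J\le U(\omega)\le r(\omega)^2/2.\tag{9}$$

### 5.3. Proof of Theorem 5.1

**Step 1: passing to Euclidean space.** Identify $\mathcal M$ with a product of $q$ unit circles and $S^{2q}$. Write $\theta=(\xi_0,\dots,\xi_q)\in\mathbb R^{4q+1}$ accordingly.

Extend $X$ and $R$ by normalizing each $\xi_j$. Multiply both by $\prod_j(1-\zeta(|\xi_j|))$, and then add $K\sum_j(|\xi_j|^2-1)^2$ to $R$. Apart from this penalty, $L$ has moderate oscillation and moderate first three derivatives on the whole space. This proves (a) for any moderate $K\ge1$.

Take $K$ large and moderate. At a stationary point, the gradient condition forces each $|\xi_j|$ into $[0,\frac14]\cup[\frac34,\frac54]$. On the first interval, the Hessian of the penalty in $\xi_j$ is at most $-3KI$, which the second-order condition excludes. So all the new cutoffs equal $1$, and we may work on $\mathcal M$ with the radii fixed.

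Put $\eta=bh^2/4$. Choose $s_0>0$, with moderate reciprocal, so small that the following holds. Moving a point with $\min(s,1-s)\le s_0$ to the nearer pole changes the Hessian of $L$ in the pole chart by at most $\eta$, and changes $\nabla f(X)$ by at most $1/(2b)$.

The curves used below have moderate velocity and acceleration. This includes the $s$-lines for $s\in[s_0,1-s_0]$. Choosing a moderate $\kappa_0$ last, we may therefore assume that a $\kappa_0$-stationary point satisfies

$$|L'|\le\eta,\qquad L''\ge-\eta\tag{10}$$

along these curves. Fix such a point.

**Step 2: the direction is close to the net.** We claim that

$$A(s)\ge1\quad\Longrightarrow\quad A(s)\,r(\omega)\le2\gamma(s)+3.\tag{11}$$

Give $\alpha$ probability proportional to $\exp(-\beta|\omega-\omega_\alpha|^2/2)$. Let $t_\alpha$ be the projection of $\omega_\alpha$ onto the tangent space at $\omega$. Then $\nabla U=-\mathbb Et_\alpha$. Along a great circle with unit tangent $\xi$,

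$$U''\le1-\beta\operatorname{Var}\langle\xi,t_\alpha\rangle.$$

When $A\ge1$, (10) bounds this variance by $(H+2)/\beta$. Consequently,

$$\mathbb E|t_\alpha+\nabla U|^2\le2q(H+2)/\beta.$$

Next, $\frac12\mathbb E|\omega-\omega_\alpha|^2$ equals $U$ plus $\beta^{-1}$ times the entropy of $\alpha$. Thus $\mathbb E|\omega-\omega_\alpha|^2\le\delta^2+2\delta\le\frac14$. By Markov's inequality, some $\alpha$ satisfies both

$$|\omega-\omega_\alpha|\le1\qquad\text{and}\qquad|t_\alpha+\nabla U|\le2\sqrt{q(H+2)/\beta}.$$

For this $\alpha$,

$$r(\omega)\le|\omega-\omega_\alpha|\le2|t_\alpha|\le2|\nabla U|+1/A_*.$$

The first inequality in (10) gives $A|\nabla U|\le\gamma(s)+1$. This proves (11).

**Step 3: the point is close to a pole.** Suppose that $s\in[s_0,1-s_0]$.

If $s\in[0.4,0.6]$, then $A=A_*$ and $A''=0$. By (11), $r(\omega)\le\delta/4$. Equation (7) then shows that $f\circ X=G(Z_1)$ along the $s$-line near our point.

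If $s\notin[0.4,0.6]$, then $f\circ X$ is locally $G(Z_0)$ or $G(Z_1)$. Inequalities (9) and (11), together with $r\le\delta$, give $(1+A)|U|\le Cb\delta$. For large $C_0$, (8) therefore gives

$$|A''U|\le C\ell^2b\delta\le bh^2.$$

In both cases, (6) yields, again for large $C_0$,

$$\partial_s^2(f\circ X)\le16b(h/2+C\delta)^2+Cb\delta\le5bh^2.$$

Hence $\partial_s^2L\le(5-16+1)bh^2$, contradicting (10).

**Step 4: a pole certifies a small gradient.** Move the point to the nearer pole. There $X=W(\Lambda a)$, and the Hessian of $L$ in the pole chart is at least $-2\eta I$. Along the chart line $t\mapsto t\omega$, up to an additive constant,

$$L=G\big(\Lambda a\pm t^2Q(\omega)\big)+8bh^2t^2(1-t^2).$$

Choose $\omega=(e_i,\pm e_j)/\sqrt2$. The second derivative at $t=0$ gives

$$h\,|\partial_{ij}G(\Lambda a)|\le16bh^2+2\eta\le17bh^2.$$

Along the coordinate $a_i$, (6) gives

$$-2\eta\le16bqB^{2q}-\tfrac1b\max_j|W''((\Lambda a)_{ij})|.$$

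By the choice of $\rho$, this forces $|W''|<4/\rho$ at every entry of $\Lambda a$. By (5), $|W'|\ge2$ at every entry. Therefore

$$|\nabla f(X)|_\infty\le\tfrac{17}2bh\le\frac1{2b}$$

at the pole. Moving back to the original point proves (b). ∎

### 5.4. Consequences

*Proof of the upper bound in Theorem 3.3.* Let $q=\lceil10N/d\rceil$. Split the rewards into blocks of $q^2$ entries, padding the last block with zeros. To each block, apply Theorem 5.1 with

$$f_y(x)=\tfrac12|x|^2-\tfrac14\langle y,x\rangle,\qquad b=8q/\varepsilon.$$

Add the resulting losses. The sum is affine in $y$. Since $d\ge11\sqrt N$, its number of parameters is

$$(4q+1)\lceil N/q^2\rceil\le5N/q+5q\le d.$$

By (a), it is $\kappa$-regular for some $\kappa\ge\kappa_0$ with

$$\log\kappa=O\big(\log N+q\log(q/\varepsilon)\big).$$

A $\kappa$-stationary point is $\kappa_0$-stationary in every block. By (b), it satisfies $|4X-y|_\infty\le\varepsilon/2$. Let $\Phi$ maximize $\langle4X,p\rangle$ over $p\in\mathcal P$. The loss in reward is at most $\varepsilon m$. ∎

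That decoder is separate from the loss. With $O(n)$ parameters, we can also optimize the reward of a soft permutation directly.

**Corollary 5.2.** *For $n\ge2$ and $\varepsilon\in(0,1)$, there are $C^3$ maps $\Phi:\mathbb R^{4n+1}\to\mathrm B_n$ and $R:\mathbb R^{4n+1}\to\mathbb R$ such that $R-\langle y,\Phi\rangle$ is $(\kappa,\varepsilon)$-benign, with $\log\kappa=O(n\log(n/\varepsilon))$.*

*Proof.* On $[-1,1]^{n\times n}$, define

$$g(x)=\sum_e(-x_e)_+^4+\sum_i\Big(\sum_jx_{ij}-\tfrac14\Big)^4+\sum_j\Big(\sum_ix_{ij}-\tfrac14\Big)^4+K_1\sum_e\big(|x_e|-\tfrac14\big)_+^4.$$

Choose $K_1=\mathrm{poly}(n)$ so that $\operatorname{sign}(x_e)\partial_eg\ge1$ whenever $|x_e|\ge\frac12$. The function $g$ is convex and vanishes on $\frac14\mathrm B_n$. The cube has diameter $2n$, so $|\nabla g|\ge g/(2n)$.

Let $\Pi$ be the orthogonal projection onto matrices with zero row and column sums, and put $\nu=\varepsilon/(32n)$. If $g(x)\le\nu^4$, then every entry of $4\Pi x$ is at least $-1/n-16\nu$. Hence

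$$\phi(x)=\tfrac1n\mathbf 1\mathbf 1^{\mathsf T}+4\big(1-\tfrac\varepsilon2\big)\,\zeta\big(g(x)/\nu^4\big)\,\Pi x$$

is doubly stochastic for every $x$.

Put $f_y=K_2g-\langle y,\phi\rangle$. For a large $K_2=\mathrm{poly}(n/\varepsilon)$, condition (4) holds, and $|\nabla f_y|_\infty>1$ wherever $g\ge\nu^4/4$. Apply Theorem 5.1 with $q=n$ and a large $b=\mathrm{poly}(n/\varepsilon)$. Take $\Phi=\phi\circ X$, and absorb $K_2\,g\circ X$ into the regularizer. Regularity follows from (a).

At a stationary point, $x=X(\theta)$ lies in the convex set $\{g<\nu^4/4\}$. On this set $f_y$ is convex. If $P_*$ is an optimal permutation matrix, then $f_y(x)\le f_y(P_*/4)+2n^2/b$. Since $g\ge0$,

$$\langle y,\Phi(\theta)\rangle\ge\big(1-\tfrac\varepsilon2\big)\langle y,P_*\rangle-\frac{2n^2}b\ge\langle y,P_*\rangle-\varepsilon n.\qquad∎$$

## 6. Conclusions

For smooth losses affine in the rewards, representing a permutation and guaranteeing a benign landscape have very different costs. The first takes $n$ parameters. At fixed accuracy, the second takes $\Theta(n^2\log\log n/\log n)$ parameters under polynomial conditioning. It can be achieved with $O(n)$ parameters, but only with $\log\kappa=\Omega(n\log n)$.

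A polynomially conditioned compact model therefore cannot be justified by the usual second-order landscape guarantee over all rewards. Its analysis must use something more, such as structure in the rewards, the initialization, or information beyond the local gradient and Hessian.
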